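\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\usepackage{natbib}
\usepackage{theorem}
\usepackage{hyperref}
\usepackage[onehalfspacing]{setspace}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{When does science correct for p-hacking?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether science finds the truth when readers know that results are p-hacked and estimate the extent from the literature. As in Wang (2024), researchers choose projects without planning to p-hack, and a success that generates information $I$ is paid $P(I)$, with base salary $P(0)>0$. We let p-hacking depend on $d$ unknown parameters and make readers fully Bayesian. The model is identified, but with positive probability the false theory can imitate the true one near the project most likely to succeed. For bounded payoffs that are regular at zero, the expected number of periods in which the literature favors the false theory is finite if and only if $\int_0^1[P(I)-P(0)]^{-2d}\,dI<\infty$. If $P(I)-P(0)$ has order $I^\gamma$ with $\gamma\le 2/(2d+1)$, the weight on an imitating false theory vanishes polynomially, with sharp exponent $1/(d\gamma)-1$. For a constant p-hacking intensity with a locally Lipschitz prior density, learning is almost surely complete if and only if $[P(I)-P(0)]/I$ is unbounded near zero. So in that case every smooth payoff with a base salary fails, however it grows at infinity.
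\end{abstract}

\section{Introduction}
A common reply to worries about p-hacking is that science corrects itself. Readers know that published successes are inflated. They can estimate by how much, using the literature itself, and discount each paper accordingly. \cite{AK2019} show how to do this for publication bias. But such corrections need studies that differ from each other, and studies are chosen by researchers who want to succeed. Will researchers supply the variation that the correction needs?

\cite{Wang2024} gives a model in which this question can be asked. One of two theories is true. Researchers choose projects in turn, and a success that generates information $I$ is paid $P(I)$. P-hacking adds a constant $\varepsilon$ to every success probability. Wang's readers ignore it, because $\varepsilon$ is unknown. Wang concludes that learning fails when $P$ grows fast as $I\to\infty$, and survives a small $\varepsilon$ when $P$ grows slowly.

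We keep Wang's researchers, who choose without planning to p-hack, and remove the readers' mistake. Our readers hold a correct prior about p-hacking and update it jointly with their belief about the theories. We also let p-hacking vary across projects, according to $d$ unknown parameters. Everything is identified: repeating $d+1$ suitable projects would reveal the truth. We assume that, with positive probability, the false theory can \emph{imitate} the true one. This means that some possible pattern of p-hacking lets it match the true success rates to order $d$ near the project most likely to succeed. For Wang's constant intensity, it is enough that the range of possible intensities is wider than the theories' disagreement about that project.

We find that the growth of $P$ at infinity no longer decides the outcome. What decides it is the premium $R(I)=P(I)-P(0)$ paid for very \emph{small} amounts of information. With a base salary $P(0)>0$ there are three results.
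\begin{enumerate}
\item Let $P$ be bounded and let $R$ be regular at zero, for example a power of $I$ times a power of $\log(1/I)$. The expected number of periods in which the literature favors the false theory is finite if and only if
\[
\int_0^1\frac{dI}{R(I)^{2d}}<\infty .
\]
\item Let $R$ be regular of order $I^\gamma$, with $\gamma\le 2/(2d+1)$. The weight on an imitating false theory in period $t$ is at most $t^{1-1/(d\gamma)+o(1)}$, and the exponent cannot be improved.
\item Let the intensity be constant, with a locally Lipschitz prior density on an interval, and let $P$ be any continuous, strictly increasing function. If $R(I)/I$ is unbounded near zero, learning is complete almost surely. Otherwise an imitating false theory is almost surely never ruled out.
\end{enumerate}
Every payoff function allowed by Wang falls in the last case. On the other hand, a regular payoff with no base salary gives exponentially fast learning for every $d$.

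The reason is as follows. Suppose the false theory has a small weight $v$. The base salary draws researchers to the safe project, the one most likely to succeed. Repeating that project teaches nothing more about the theories, since the false theory has already blamed its success rate on p-hacking. A researcher who moves a distance $h$ away loses about $h^2$ in success probability. With $d$ free parameters the false theory mispredicts the new project by only $h^d$, so a success generates information $vh^{2d}$. The researcher thus moves until $h^2\approx R(vh^{2d})$, and $\log v$ then falls by about $h^{2d}$ per period. This gives the integral and the exponent. The third result is more delicate, because the safe project itself moves with beliefs, and this provides some variation for free. We have to show that it adds up to a finite amount of information.

The main contribution is the first two results. As far as we know, they are the first to determine how strong the incentive for information must be to overcome a bias with a given number of unknown parameters. Counting expected mistakes, and characterizing their finiteness by an integral, comes from the work of \cite{RV2019} on herding. There the integral concerns exogenous private signals. \cite{BV2000} and \cite{Ali2018} tie complete social learning to the cost of acquiring information, and \cite{LM2020} show that short-lived agents who choose among biased sources can learn inefficiently slowly. Uncertainty about a bias also blocks learning in \cite{ACY2016} and \cite{JMM2026}, but through a lack of identification with exogenous signals. That a nuisance parameter can absorb a Taylor coefficient, and so change a rate, is known in statistics; see \cite{Berchenko2026} for a recent example.

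The negative half of the third result belongs to the literature on incomplete learning \citep{McLennan1984,KN1989,HKZ2012}. The closest work is by \cite{KKY2026a,KKY2026b}. In a Gaussian regression with a Gaussian prior, they prove that complete learning has probability zero at regular parameters, under smooth rules and under optimal discounted policies. Their mechanism is a contracting feedback between the variation in actions and the revision of beliefs, and it also operates here. Their theorems do not cover our setting, which has binary outcomes, two discrete theories and a non-conjugate prior. Our result also locates the exact boundary, among all payoff functions, at which the failure disappears.

Section \ref{sec:model} sets up the model. Section \ref{sec:solution} relates learning to the projects chosen and states the theorems. Section \ref{sec:inf} shows how the payoff function determines those projects. Section \ref{sec:conclusion} concludes.

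\section{Model}\label{sec:model}
The true theory is $\theta\in\{A,B\}$, with $\Pr(A)=u_0\in(0,1)$. In each period $t=0,1,\dots$ a researcher chooses a project $l_t\in(0,+\infty)$. Done honestly, project $l$ succeeds with probability $p_\theta(l)$, where $p_B(l)=lp_A(l)$.\footnote{\cite{Wang2024} multiplies all success probabilities by an arrival probability. We absorb this factor into $p_A$, $p_B$ and $\varepsilon$.} Write $\Delta=p_B-p_A$.

\begin{assumption}\label{a:p}
Each $p_\theta$ is positive and smooth, and vanishes at $0$ and $+\infty$. It has a peak $l_\theta$, with $p_\theta'>0$ below $l_\theta$, $p_\theta'<0$ above $l_\theta$, and $p_\theta''(l_\theta)<0$.
\end{assumption}
Since $p_B'(l_A)=p_A(l_A)>0$, we have $l_A<l_B$, and $\Delta'>0$ on $[l_A,l_B]$.

Because of p-hacking, the actual success probability is
\[
q_\theta(l,\varepsilon)=p_\theta(l)+\varepsilon\cdot\phi(l).
\]
The known functions $\phi=(\phi_1,\dots,\phi_d)$, $d\ge1$, say how much each of $d$ questionable practices helps project $l$. The intensities $\varepsilon\in\mathbb{R}^d$ are fixed and unknown. Wang's \emph{constant intensity} is the case $d=1$, $\phi\equiv1$.

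\begin{assumption}\label{a:e}
\begin{enumerate}
\item $\varepsilon$ is independent of $\theta$. It has a density $f$ that is positive on a bounded open set $\cE$ and zero elsewhere.
\item $\phi$ is smooth and bounded. For each $e\in\cE$, $\inf_l e\cdot\phi(l)>0$ and $\sup_{\theta,l}q_\theta(l,e)<1$.
\item The Wronskian of $(\phi_1,\dots,\phi_d,\Delta)$ has no zero on $[l_A,l_B]$. The Wronskian of $(\phi_1,\dots,\phi_d)$ is nonzero at $l_A$ and $l_B$.
\end{enumerate}
\end{assumption}
Part 3 holds automatically for a constant intensity. It makes $\phi_1,\dots,\phi_d,\Delta$ linearly independent, so $(\theta,\varepsilon)$ is identified. It also gives unique vectors $b_A,b_B\in\mathbb{R}^d$ with
\begin{equation}\label{eq:contact}
|\Delta(l)-b_\theta\cdot\phi(l)|\le C\min\{|l-l_\theta|,1\}^d\quad\text{for all }l.
\end{equation}
Thus $(B,e-b_A)$ predicts almost the same success rates as $(A,e)$ near $l_A$. We say that the false theory \emph{can imitate} the true one on the event
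\[
\cM=\{\theta=A,\ \varepsilon-b_A\in\cE\}\cup\{\theta=B,\ \varepsilon+b_B\in\cE\}.
\]

\begin{assumption}\label{a:m}
$\Pr(\cM)>0$.
\end{assumption}
For a constant intensity $b_\theta=\Delta(l_\theta)$, so the assumption holds if $\cE$ is an interval longer than $|\Delta(l_A)|$. If also $l_A<1<l_B$, then $\cM$ leaves out only the intensities within $|\Delta(l_\theta)|$ of the top of $\cE$. In particular the actual amount of p-hacking need not be large.\footnote{The assumptions are compatible for every $d$. Take $\phi_i=e^{(i-1)\Delta}$, which satisfies the Wronskian conditions because $\Delta'>0$ on $[l_A,l_B]$, and let $\cE$ be a small cube in the positive orthant. Now keep $\phi$ and $f$ fixed and multiply $p_A,p_B$ by a small number. This multiplies $b_A,b_B$ by the same number, so $\Pr(\cM)$ is close to one.}

Projects and outcomes are public. Let $Y_t=1$ if project $l_t$ succeeds and $Y_t=0$ otherwise, and let $\cF_t$ be generated by the outcomes before period $t$. Readers apply Bayes' rule to $(\theta,\varepsilon)$. Write
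\[
u_t=\Pr(A|\cF_t),\qquad v_t=u_t(1-u_t),\qquad x_t=\frac{1-u_t}{u_t},\qquad m_t^\theta=E[\varepsilon|\theta,\cF_t].
\]
Theory $\theta$ then predicts that project $l$ succeeds with probability $s_t^\theta(l)=q_\theta(l,m_t^\theta)$.

Let $I_t(l)$ be the KL-divergence of the belief about $\theta$ after a success of $l$ from the belief before it. A success is paid $P(I_t(l))$ and a failure is not paid. As in \cite{Wang2024}, the researcher does not plan on p-hacking, and solves
\begin{equation}\label{eq:problem}
\max_{l\in(0,+\infty)}P(I_t(l))\,W_t(l),\qquad W_t(l)=u_tp_A(l)+(1-u_t)p_B(l).
\end{equation}

\begin{assumption}\label{a:P}
$P$ is continuous and strictly increasing on $[0,+\infty)$, and $P(0)=c>0$.
\end{assumption}
A solution exists, because $I_t(l)\le-\log\min\{u_t,1-u_t\}$ and $W_t$ vanishes at both ends. Ties are broken by any rule that depends on the public history.

Assumptions \ref{a:p}--\ref{a:P} hold throughout, except that Proposition \ref{p:nobase} has $c=0$. We call $R=P-c$ the \emph{premium}. Some results also ask that $P$ be \emph{regular of order} $\gamma>0$. This means that
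\[
R(I)\sim I^\gamma S(I)\quad\text{as }I\to0,
\]
where $S$ is positive, monotone and slowly varying at zero. This is the counterpart at zero of Wang's use of L-functions at infinity (see Appendix \ref{app:tools}).

Learning is \emph{complete} if the weight on the true theory tends to one. Given $\theta=A$, the odds $x_t$ form a positive martingale, so they are bounded almost surely. The same holds for $1/x_t$ given $\theta=B$. Hence, up to a null event, learning is complete exactly when $v_t\to0$. All probabilities refer to the prior, so an almost sure statement holds for almost every $\varepsilon$.

Below, $E_t$ is expectation given $\cF_t$, and $C$ is a positive non-random constant that may change between uses. The constants in $O(\cdot)$ may depend on the realized path, but not on $t$. The model is symmetric under exchanging $A$ with $B$ and $l$ with $1/l$. We therefore prove statements about $\cM$ for $\theta=A$ only.

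\section{Model Solution}\label{sec:solution}
The central object is the \emph{gap} between the predictions of the two theories, after each has made its own correction for p-hacking:
\[
g_t(l)=s_t^B(l)-s_t^A(l)=\Delta(l)+\mu_t\cdot\phi(l),\qquad \mu_t=m_t^B-m_t^A.
\]
Let $s_t(l)=u_ts_t^A(l)+(1-u_t)s_t^B(l)$. We drop the argument of $g_t,I_t,s_t,s_t^\theta$ when it is the chosen project $l_t$. Put
\[
Q_t=\sum_{k<t}g_k^2,\qquad \omega=\inf_t s_t .
\]
The first lemma says that a success generates information of order $v_tg_t^2$.

\begin{lemma}\label{l:info}
\begin{enumerate}
\item $\omega>0$ almost surely, and $I_t\le v_tg_t^2/\omega^2$. If $P$ is bounded and $c>0$, then $\omega\ge1/C$.
\item For $l$ in a fixed compact subset of $(0,+\infty)$, $I_t(l)\ge v_tg_t(l)^2/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $s_t\ge E_t[\inf_l\varepsilon\cdot\phi(l)]$. The right side is positive and has a positive limit almost surely, so $\omega>0$. A success changes the weight on $B$ by $v_tg_t/s_t$. KL-divergence is at most $\chi^2$-divergence, which here equals $v_tg_t^2/s_t^2$. If $P$ is bounded, comparing $l_t$ with project $1$ gives $s_t\ge W_t(l_t)\ge cp_A(1)/\sup P$.

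For part 2, view the information as a function of $L=s_t^B(l)/s_t^A(l)$. It vanishes at $L=1$ and has derivative $v_t\log L/[u_t+(1-u_t)L]^2$. Since $p_\theta(l)\le s_t^\theta(l)<1$, the ratio $L$ stays in a fixed compact subset of $(0,+\infty)$. So $I_t(l)\ge v_t(L-1)^2/C\ge v_tg_t(l)^2/C$.
\end{proof}

The second lemma says that gaps force learning.

\begin{lemma}\label{l:clock}
We have $E_t\sqrt{v_{t+1}}\le(1-g_t^2/2)\sqrt{v_t}$. Consequently
\begin{gather}
Q_t\le\log(1/v_t)+O(1)\quad\text{a.s.},\label{eq:clock}\\
E\sum_t\mathbf{1}\{v_t\le y\}\sqrt{v_t}\,g_t^2\le2\sqrt y\quad\text{for each }y>0.\label{eq:occupation}
\end{gather}
\end{lemma}
\begin{proof}
For $s,s'\in[0,1]$, the standard bound between Hellinger affinity and total variation reads
\begin{equation}\label{eq:affinity}
\sqrt{ss'}+\sqrt{(1-s)(1-s')}\le\sqrt{1-(s-s')^2}\le1-(s-s')^2/2 .
\end{equation}
By Bayes' rule, $E_t\sqrt{v_{t+1}/v_t}$ is the left side at $(s_t^A,s_t^B)$. This is the first claim. So $\sqrt{v_t}\,e^{Q_t/2}$ is a positive supermartingale. It is bounded almost surely, which is (\ref{eq:clock}). The process $\min\{\sqrt{v_t},\sqrt y\}$ is also a positive supermartingale. Its expected decrease is at least $\sqrt{v_t}g_t^2/2$ when $v_t\le y$. Summing over $t$ gives (\ref{eq:occupation}).
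\end{proof}

In the other direction, define the \emph{novelty} of a project as its distance from the safe project under the true theory:
\[
h_t=\min\{|l_t-l_\theta|,1\}.
\]
An imitating theory can be ruled out only through novelty, however projects are chosen.

\begin{proposition}\label{p:novelty}
Almost surely on $\cM$,
\[
\log(1/v_t)=O\Big(1+\sum_{k<t}h_k^{2d}\Big).
\]
\end{proposition}
The proof is in Appendix \ref{app:novelty}. Estimating $d$ parameters usually puts a term of order $\log t$ into a bound of this kind. It matters that there is none here, since $\log(1/v_t)$ may itself be of order $\log t$.

We can now state the main theorem.

\begin{theorem}\label{t:test}
Let $P$ be regular and $0<a\le2d$. Put
\[
J_a=\int_0^1\frac{I^{a-1}}{R(I)^{d(1+a)}}\,dI .
\]
\begin{enumerate}
\item If $J_a<\infty$, then $\sum_tv_t^a<\infty$ almost surely. If $P$ is also bounded, the sum has finite expectation.
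\item If $J_a=\infty$, then $\sum_tv_t^a=\infty$ almost surely on $\cM$.
\end{enumerate}
\end{theorem}

Say that the literature \emph{favors} $A$ in period $t$ if $u_t\ge1/2$, and $B$ otherwise. Given $\cF_t$, the favored theory is false with probability $\min\{u_t,1-u_t\}\in[v_t,2v_t]$. No other verdict based on $\cF_t$ has a smaller probability of error. The case $a=1$ therefore gives the following.

\begin{corollary}\label{c:mistakes}
Let $P$ be bounded and regular. The expected number of periods in which the literature favors the false theory is finite if and only if
\[
\int_0^1\frac{dI}{[P(I)-P(0)]^{2d}}<\infty .
\]
If the integral diverges, every method of drawing verdicts from the public record makes infinitely many mistakes in expectation.
\end{corollary}
For a constant intensity, a premium that behaves like $\sqrt I$ near zero just fails, while $\sqrt I\log(1/I)$ succeeds. Each further unknown practice calls for a steeper premium.

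The next theorem gives the speed of learning.

\begin{theorem}\label{t:speed}
Let $P$ be regular of order $\gamma<1/d$. Then almost surely
\[
\limsup_{t\to+\infty}\frac{\log v_t}{\log t}\le1-\frac1{d\gamma}.
\]
If $\gamma\le2/(2d+1)$, equality holds almost surely on $\cM$.
\end{theorem}

For a constant intensity we can also say exactly when learning stops altogether. No regularity of $P$ is needed.

\begin{theorem}\label{t:zeroone}
Let $d=1$ and $\phi\equiv1$. Let $\cE$ be an interval on which $f$ is locally Lipschitz.
\begin{enumerate}
\item If $\limsup_{I\to0}R(I)/I=\infty$, learning is complete almost surely.
\item Otherwise $u_t$ converges to a limit in $(0,1)$ almost surely on $\cM$.
\end{enumerate}
\end{theorem}
The limit of $u_t$ is the posterior given the entire infinite literature. So in the second case no analysis of that literature can recover the true theory with probability one.

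The next section proves Theorems \ref{t:test} and \ref{t:speed}, and part 1 of Theorem \ref{t:zeroone}. Part 2 is proved in Appendix \ref{app:zeroone}.

\section{Informativeness of $l_t$}\label{sec:inf}
We start with two consequences of optimality. First, the researcher always has a project at distance at most $\delta$ from the safe one with a gap of order at least $\delta^d$. The chosen project must pay as well as that one.

\begin{lemma}\label{l:deviation}
There is $\delta_0>0$ such that, after every history and for every $\delta\in(0,\delta_0]$,
\[
R(I_t)\ge\frac1C\,R\Big(\frac{v_t\delta^{2d}}C\Big)-Cc\,\delta^2 .
\]
This also holds when $c=0$.
\end{lemma}
\begin{proof}
Let $\sigma$ maximize $W_t$. Then $\sigma\in[l_A,l_B]$ and $W_t'(\sigma)=0$. Take $\delta_0\le\min\{1,l_A/2\}$. The vector $(g_t(\sigma),g_t'(\sigma),\dots,g_t^{(d)}(\sigma))$ is the Wronskian matrix of $(\phi,\Delta)$ at $\sigma$ applied to $(\mu_t,1)$. By Assumption \ref{a:e}, its norm is at least $1/C$.

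So the Taylor polynomial of degree $d$ of $\tau\mapsto g_t(\sigma+\delta\tau)$ has a coefficient of size at least $\delta^d/C$. All norms on polynomials of degree at most $d$ are equivalent, so its largest absolute value on $[-1,1]$ is at least $\delta^d/C$. The remainder is at most $C\delta^{d+1}$, because $\mu_t$ is bounded. For small $\delta_0$ there is therefore a project $l$ with $|l-\sigma|\le\delta$ and $|g_t(l)|\ge\delta^d/C$.

For this project, $I_t(l)\ge v_t\delta^{2d}/C$ by Lemma \ref{l:info}. Also $W_t(l)\ge W_t(\sigma)-C\delta^2$ and $W_t(l)\ge1/C$. Since $W_t<1$,
\[
cW_t(\sigma)+R(I_t)\ge P(I_t)W_t(l_t)\ge cW_t(l)+R(I_t(l))W_t(l),
\]
and the claim follows.
\end{proof}

Second, novelty has to be paid for out of the premium.

\begin{lemma}\label{l:cost}
For every project $l$, $W_t(l)-W_t(l_t)\le R(I_t)/c$. If $\theta=A$ and $u_t\ge1/2$, then $h_t^2\le C(v_t^2+R(I_t))$.
\end{lemma}
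\begin{proof}
Optimality gives $cW_t(l)\le cW_t(l_t)+R(I_t)$. Now take $l=l_A$. Assumption \ref{a:p} gives $p_A(l_A)-p_A(l_t)\ge h_t^2/C$ and $|p_B(l_A)-p_B(l_t)|\le Ch_t$. Since $1-u_t\le2v_t$, we get $h_t^2\le C(v_th_t+R(I_t))$. This implies the second claim.
\end{proof}

Lemma \ref{l:deviation} already yields two positive results. The first contains part 1 of Theorem \ref{t:zeroone}.

\begin{proposition}\label{p:complete}
If $\limsup_{I\to0}R(I)/I^{1/d}=\infty$, learning is complete almost surely.
\end{proposition}
\begin{proof}
The martingale $u_t$ converges, so $v_t$ has a limit $v_\infty$. Suppose $v_\infty>0$. Then $g_t\to0$ by (\ref{eq:clock}), and $I_t\to0$ by Lemma \ref{l:info}. Letting $t\to+\infty$ in Lemma \ref{l:deviation} gives $R(v_\infty\delta^{2d}/C)\le C\delta^2$ for all $\delta\le\delta_0$. So $R(I)/I^{1/d}$ is bounded near zero, a contradiction.
\end{proof}

\begin{proposition}\label{p:nobase}
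If $P$ is regular and $c=0$, then $\limsup_t t^{-1}\log v_t<0$ almost surely.
\end{proposition}
\begin{proof}
With $\delta=\delta_0$, Lemma \ref{l:deviation} gives $R(I_t)\ge R(v_t/C)/C$. By Potter's bounds (\ref{eq:potter}), $I_t\ge v_t/C$. So $g_t^2\ge\omega^2/C$ by Lemma \ref{l:info}, and (\ref{eq:clock}) applies.
\end{proof}

We return to $c>0$. The introduction suggests that the squared gap $j$ should solve $j=R(vj)^d$. We now construct an approximate solution. Here $\asymp$ means that a ratio lies between $1/C$ and $C$.

Let $r$ be a regular premium of order $\gamma<1/d$, and put
\[
j_n=r(2^{-n})^d,\qquad y_n=2^{-n}/j_n .
\]
Then $y_{n+1}/y_n\to2^{-(1-d\gamma)}<1$. Fix $n_0$ such that $j_{n_0}\le1$, $y_{n_0}\le1/4$, and $y_n$ decreases from $n_0$ on. The \emph{level} of $v\in(0,1/4]$ is the least $n\ge n_0$ with $v>y_{n+1}$. For $v$ at level $n$, set $j(v)=j_n$. Then $v\asymp y_n$ and $vj(v)\asymp2^{-n}$, so
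\begin{equation}\label{eq:j}
r(vj(v))^d\asymp j(v),\qquad j(v)=v^{\nu+o(1)}\text{ as }v\to0,\qquad\text{where }\nu=\frac{d\gamma}{1-d\gamma}.
\end{equation}

\begin{lemma}\label{l:twosided}
\begin{enumerate}
\item If $R=r$, then $g_t^2\ge\omega^2j(v_t)/C$.
\item If $R\le Cr$ on $[0,1]$, then for each $\eta>0$ there is $K$, depending on $\eta$ and $\omega$, such that
\[
R(I_t)^d\le\eta g_t^2+Kj(v_t)\quad\text{whenever }v_t\le\omega^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $j=j(v_t)$, and use (\ref{eq:potter}) with $\gamma<\gamma_2<1/d$.

For part 1, apply Lemma \ref{l:deviation} with $\delta^{2d}=\eta j$ for a small constant $\eta$. By (\ref{eq:j}) and the upper bound in (\ref{eq:potter}),
\[
R(I_t)\ge(\eta^{\gamma_2}/C-C\eta^{1/d})\,j^{1/d},
\]
where $C$ does not depend on $\eta$. Fix $\eta$ so small that the bracket is positive. Then $R(I_t)\ge R(v_tj)/C$. The lower bound in (\ref{eq:potter}) turns this into $I_t\ge v_tj/C$. Now use Lemma \ref{l:info}.

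For part 2, put $\lambda=\max\{1,g_t^2/(\omega^2j)\}$. Then $I_t\le\lambda v_tj\le1$, so $R(I_t)^d\le C\lambda^{d\gamma_2}j$. Since $d\gamma_2<1$, the function $C\lambda^{d\gamma_2}-\eta\omega^2\lambda$ is bounded above on $\lambda\ge1$. Finally $\omega^2\lambda j\le g_t^2+j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:test}]
Let $\gamma$ be the order of $P$, and let $\gamma_a=a/(d(1+a))$, which is less than $1/d$. The integral $J_a$ converges if $\gamma<\gamma_a$ and diverges if $\gamma>\gamma_a$. Build the levels from $r=R$ if $\gamma\le\gamma_a$, and from $r(I)=I^{\gamma_a}$ otherwise. In both cases $R\le Cr$ on $[0,1]$. Put
\[
w_n=y_n^a/j_n=2^{-an}\,r(2^{-n})^{-d(1+a)} .
\]
If $r=R$, splitting the integral into dyadic intervals shows that $\sum_nw_n<\infty$ exactly when $J_a<\infty$. In the other case $w_n=1$ and both diverge.

\emph{Part 1.} Here $r=R$. By Lemma \ref{l:twosided},
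\[
\sum_tv_t^a\le\frac C{\omega^2}\sum_nw_n\sum_t\mathbf{1}\{v_t\text{ is at level }n\}\,g_t^2 .
\]
By (\ref{eq:occupation}) with $y=Cy_n$, each inner sum has expectation at most $C$. So the double sum has finite expectation. Both claims now follow from part 1 of Lemma \ref{l:info}.

\emph{Part 2.} Here $r$ has order $\gamma_a$. By the definition of regularity, $w_n$ is then asymptotic to a positive monotone sequence $\tilde w_n$, and $\sum_n\tilde w_n=\infty$.

Take a path in $\cM$ with $\theta=A$ on which the almost sure statements above hold, and suppose that $\sum_tv_t^a<\infty$. Then $u_t\to1$, and $\sum_tv_t^{2d}<\infty$ because $a\le2d$. By Proposition \ref{p:novelty} and Lemma \ref{l:cost}, there is a finite $K_1$ with
\[
\log(1/v_t)\le K_1\Big(1+\sum_{k<t}R(I_k)^d\Big)\quad\text{for all }t.
\]
Apply part 2 of Lemma \ref{l:twosided} with $\eta=1/(2K_1)$. This produces a term $Q_t/2$, which (\ref{eq:clock}) lets us absorb into the left side. We obtain
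\begin{equation}\label{eq:slow}
\log(1/v_t)=O\Big(1+\sum_{k<t}j(v_k)\Big).
\end{equation}

Let $T_n$ be the total number of periods spent at level $n$. Evaluate (\ref{eq:slow}) in the first period in which the level exceeds $n$. Since $y_n$ decreases geometrically, there are $\kappa>0$ and $K_2$ such that
\[
\sum_{m=n_0}^nT_mj_m\ge\kappa n-K_2\quad\text{for all }n\ge n_0 .
\]
If $\tilde w_n$ is nondecreasing, this gives $\sum_nT_nj_n\tilde w_n=\infty$ at once. If it is nonincreasing, summation by parts gives
\[
\sum_{m=n_0}^nT_mj_m\tilde w_m\ge\kappa\sum_{m=n_0}^n\tilde w_m-O(1)\to\infty .
\]
But $\sum_tv_t^a\asymp\sum_nT_ny_n^a=\sum_nT_nj_nw_n$. This contradicts $\sum_tv_t^a<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:speed}]
Note that $1-1/(d\gamma)=-1/\nu$. Fix $\nu'>\nu$ and $0<\alpha<1/\nu'$. By Lemma \ref{l:twosided} and (\ref{eq:j}), $g_t^2\ge\omega^2v_t^{\nu'}/C$. Put $F_t=1+\sqrt{t^\alpha v_t}$. By Lemma \ref{l:clock},
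\[
E_tF_{t+1}-F_t\le\sqrt{t^\alpha v_t}\,\Big(\frac Ct-\frac{\omega^2v_t^{\nu'}}C\Big).
\]
The right side is positive only when $v_t=O(t^{-1/\nu'})$. It is then $O(t^{-1-(1/\nu'-\alpha)/2})$, which is summable. So $F_t$ is bounded by (\ref{eq:growth}), that is, $v_t=O(t^{-\alpha})$. Letting $\nu'\downarrow\nu$ and $\alpha\uparrow1/\nu$ along sequences gives the inequality.

If $\gamma\le2/(2d+1)$, then $\nu\le2d$. For $0<a<\nu$ we have $J_a=\infty$, so $\sum_tv_t^a=\infty$ almost surely on $\cM$. Hence $\limsup\log v_t/\log t\ge-1/a$. Let $a\uparrow\nu$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Readers who understand p-hacking do not by themselves make science self-correcting. A false theory can blame its failures on p-hacking, and a base salary for success keeps researchers near the projects where this excuse works. The remedy is to pay steeply for small amounts of information, the more steeply the less is known about p-hacking, or to stop paying for uninformative successes. This advice concerns $P$ near zero, so it can be combined with Wang's advice to limit the growth of $P$ at infinity.

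Some cases remain open. We have not determined the exact exponent when $2/(2d+1)<\gamma<1/d$. For $d\ge2$ we do not know whether the condition in Proposition \ref{p:complete} is necessary for complete learning. In both cases the free variation from the moving safe project may matter. For every regular payoff of order above $2/(2d+1)$, Theorem \ref{t:test} does show that $\sum_tv_t^{2d}=\infty$ almost surely on $\cM$, so learning is at best slow.

Our researchers also have identical tastes, and they do not look for projects that are easy to p-hack. Relaxing either assumption would add variation in projects. Whether this variation identifies the true theory, or merely brings more unknown parameters with it, is a natural next question.

\appendix
\section{Regular payoffs and two martingale facts}\label{app:tools}
A positive function $S$ is slowly varying at zero if $S(\lambda I)/S(I)\to1$ as $I\to0$, for each $\lambda>0$. Any premium with $R(I)\sim kI^\gamma(\log(1/I))^\beta$, where $k,\gamma>0$ and $\beta\in\mathbb{R}$, is regular. Potter's bounds \citep[Theorem 1.5.6]{BGT1987} give the following for a regular premium $r$ of order $\gamma$. If $0<\gamma_1<\gamma<\gamma_2$, there is $C$ such that
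\begin{equation}\label{eq:potter}
\frac{\lambda^{\gamma_1}}C\le\frac{r(\lambda I)}{r(I)}\le C\lambda^{\gamma_2}\quad\text{whenever }\lambda\ge1\text{ and }0<\lambda I\le1 .
\end{equation}

The first martingale fact is the strong law \citep[Sections 12.13--12.14]{Williams1991}. Let $Z_t$ be a square-integrable martingale with predictable quadratic variation $\langle Z\rangle_t$. Almost surely, $Z_t$ converges if $\langle Z\rangle_\infty<\infty$, and is $o(\langle Z\rangle_t)$ otherwise. In particular
\begin{equation}\label{eq:slln}
Z_t=O(1+\langle Z\rangle_t)\quad\text{a.s.}
\end{equation}

The second is a multiplicative form of the device of \cite{RS1971}. If $F_t$, $t\ge1$, is positive and adapted to $(\cF_t)$, then
\begin{equation}\label{eq:growth}
F_t=O\Big(\prod_{1\le k<t}\frac{E_kF_{k+1}}{F_k}\Big)\quad\text{a.s.}
\end{equation}
Indeed, $F_t$ divided by the product is a positive martingale. Integrability is automatic, since each $\cF_t$ is finite. The factors in the product can then be estimated path by path.

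\section{Proof of Proposition \ref{p:novelty}}\label{app:novelty}
In this appendix and the next, all probabilities and expectations are conditional on $\theta=A$, and $b=b_A$. Define the likelihoods
\[
L_t^\theta(e)=\prod_{k<t}q_\theta(l_k,e)^{Y_k}(1-q_\theta(l_k,e))^{1-Y_k},\qquad \bar L_t^\theta=\int L_t^\theta(e)f(e)\,de .
\]
Then $x_t=x_0\bar L_t^B/\bar L_t^A$. Put $N_t=1+\sum_{k<t}h_k^{2d}$, which is $\cF_t$-measurable. For $e\in\cE$ let
\[
\Lambda_t(e)=\frac{f(e-b)L_t^B(e-b)}{f(e)L_t^A(e)}\quad\text{if }e-b\in\cE,\qquad\Lambda_t(e)=0\quad\text{otherwise}.
\]
Substituting $e-b$ for $e$ in the integral $\bar L_t^B$ gives
\begin{equation}\label{eq:shift}
x_t\ge x_0E_t[\Lambda_t(\varepsilon)].
\end{equation}

Fix $e$ such that $e$ and $e-b$ are in $\cE$. The probabilities $q_A(l_k,e)$ and $q_B(l_k,e-b)$ lie in a compact subset of $(0,1)$ that depends only on $e$. By (\ref{eq:contact}) they differ by at most $Ch_k^d$. So, given $\varepsilon=e$, the increment of $\log\Lambda_t(e)$ in period $k$ has conditional mean and variance of size $O(h_k^{2d})$. By (\ref{eq:slln}), $\log\Lambda_t(e)=O(N_t)$ almost surely. Hence the events
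\[
H_K=\{\Lambda_t(\varepsilon)\ge\exp(-KN_t)\text{ for all }t\},\qquad K=1,2,\dots,
\]
cover $\{\varepsilon-b\in\cE\}$ up to a null set. By (\ref{eq:shift}),
\[
x_t\ge x_0\exp(-KN_t)\Pr(H_K|\cF_t).
\]
By L\'evy's theorem $\Pr(H_K|\cF_t)\to\Pr(H_K|\cF_\infty)$, and this limit is positive almost surely on $H_K$. So $\log(1/x_t)\le KN_t+O(1)$ almost surely on $H_K$. Since $x_t$ is bounded and $v_t=x_t/(1+x_t)^2$, the proposition follows.

\section{Omitted part in the proof of Theorem \ref{t:zeroone}}\label{app:zeroone}
Now $q_\theta(l,e)=p_\theta(l)+e$, $b=\Delta(l_A)$, and $R(I)\le CI$ near zero. The martingale $x_t$ has a finite limit. So it suffices to show that
\[
\Omega_0=\{\varepsilon-b\in\cE,\ x_t\to0\}
\]
is null. All processes below are defined on every history. All estimates are made for large $t$ along a fixed path in $\Omega_0$, outside a null set. In this appendix $\theta$ indexes the two theories, while the true one remains $A$. We shall show that $Q_t$ stays bounded, which is incompatible with $x_t\to0$.

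By Lemma \ref{l:info}, $I_t=O(x_tg_t^2)\to0$. So $l_t\to l_A$ by Lemma \ref{l:cost}. Put $\varepsilon_A=\varepsilon$ and $\varepsilon_B=\varepsilon-b$. By the strong law, the success frequency $\bar Y_t=t^{-1}\sum_{k<t}Y_k$ tends to
\[
\bar q=p_A(l_A)+\varepsilon_A=p_B(l_A)+\varepsilon_B\in(0,1).
\]

\subsection{The two estimates of p-hacking}
Let $V_t^\theta$ be the posterior variance of $\varepsilon$ given theory $\theta$ and $\cF_t$.

\begin{lemma}\label{l:laplace}
For each $\theta$ we have $m_t^\theta\to\varepsilon_\theta$ and $\sup_{e\in\cE}L_t^\theta(e)=O(\sqrt t\,\bar L_t^\theta)$. Moreover, for any sequence $l_t^*\to l_A$,
\[
tV_t^\theta=\bar Y_t(1-\bar Y_t)+O(\delta_t+t^{-1/2}),\qquad\text{where }\delta_t=\frac1t\sum_{k<t}|p_\theta(l_k)-p_\theta(l_t^*)|\to0.
\]
\end{lemma}
\begin{proof}
We use Laplace's method. Write $\Phi=t^{-1}\log L_t^\theta$. Then $\Phi''\le-1$ on $\cE$. Let $U\subset\cE$ be a compact interval with $\varepsilon_\theta$ in its interior. On $U$ all success probabilities are bounded away from $0$ and $1$. So on $U$ we have $\Phi'''=O(1)$, and $\Phi',\Phi''$ are within $O(\delta_t)$ of the corresponding derivatives of
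\[
\bar Y_t\log(p_\theta(l_t^*)+e)+(1-\bar Y_t)\log(1-p_\theta(l_t^*)-e).
\]
This function peaks at $\bar Y_t-p_\theta(l_t^*)$, which tends to $\varepsilon_\theta$. Hence $\Phi$ has a maximizer $\hat e=\bar Y_t-p_\theta(l_t^*)+O(\delta_t)$, and
\[
\Gamma:=-\Phi''(\hat e)=\frac1{\bar Y_t(1-\bar Y_t)}+O(\delta_t).
\]

Put $\zeta=\sqrt t(e-\hat e)$. The posterior density of $\zeta$ is proportional to
\[
\frac{f(e)}{f(\hat e)}\exp\big(t\Phi(e)-t\Phi(\hat e)\big).
\]
Both this exponent and $-\Gamma\zeta^2/2$ are at most $-\zeta^2/2$, and on $U$ they differ by $O(|\zeta|^3/\sqrt t)$. Also $f$ is positive and Lipschitz on $U$. So on $U$ the displayed function is within $O(t^{-1/2}(|\zeta|+|\zeta|^3)\exp(-\zeta^2/2))$ of $\exp(-\Gamma\zeta^2/2)$. The region outside $U$ makes an exponentially small contribution, since $\Phi''\le-1$ and $f$ is integrable.

The integrals of $1,\zeta,\zeta^2$ against the two functions therefore agree up to $O(t^{-1/2})$. This gives $\bar L_t^\theta\sim f(\hat e)L_t^\theta(\hat e)\sqrt{2\pi/(t\Gamma)}$, $m_t^\theta=\hat e+O(1/t)$ and $tV_t^\theta=1/\Gamma+O(t^{-1/2})$.
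\end{proof}

In particular $\mu_t\to-b$, $s_t^\theta\to\bar q$, $g_t\to0$ and $tV_t^\theta\to\bar q(1-\bar q)$. With $\xi_t^\theta=(Y_t-s_t^\theta)/(s_t^\theta(1-s_t^\theta))$, Bayes' rule gives the exact formulas
\begin{equation}\label{eq:update}
x_{t+1}=x_t(1+g_t\xi_t^A),\qquad m_{t+1}^\theta=m_t^\theta+V_t^\theta\xi_t^\theta .
\end{equation}
Here $E_t\xi_t^A=0$ and $E_t\xi_t^B=-g_t/(s_t^B(1-s_t^B))$. For large $t$, the increment of $\log x_t$ is $g_t\xi_t^A+O(g_t^2)$. So (\ref{eq:slln}) gives
\begin{equation}\label{eq:xQ}
\log(1/x_t)=O(1+Q_t).
\end{equation}

\subsection{The motion of the gap}
For $x$ near zero, let $\sigma(x)$ be the solution near $l_A$ of $p_A'+xp_B'=0$. This is the safe project at odds $x$. It is smooth, with $\sigma'(0)=-p_B'(l_A)/p_A''(l_A)>0$. So $\psi=\Delta\circ\sigma$ has $\psi(0)=b$ and $\psi'(0)>0$, and has a smooth inverse on a fixed neighborhood of $b$. Define
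\[
z_t=\psi^{-1}(-\mu_t),\qquad G_t=x_t-z_t,
\]
with $z_t=0$ if $-\mu_t$ lies outside that neighborhood. Thus $z_t$ gives the odds at which the safe project would be uninformative, and $z_t\to0$.

Near $l_A$ we have $W_t''\le-1/C$. By Lemma \ref{l:cost}, $(l_t-\sigma(x_t))^2=O(R(I_t))=O(x_tg_t^2)$. Hence $g_t=\psi(x_t)-\psi(z_t)+O(\sqrt{x_t}\,|g_t|)$, that is,
\begin{equation}\label{eq:gG}
g_t=(\psi'(0)+o(1))\,G_t .
\end{equation}
This is the only use of the bound $R(I)\le CI$.

Each estimate $m_t^\theta$ moves by about $1/t$ per period. The next lemma shows that the two movements nearly cancel. Put
\[
\rho_t=t^{-3/2}\sqrt{Q_t+\log t},
\]
and note that $\rho_t=O(1/t)$.

\begin{lemma}\label{l:variance}
$V_t^B-V_t^A=O(\rho_t)$.
\end{lemma}
\begin{proof}
Let $D_t^\theta(e)=\sum_{k<t}(q_\theta(l_k,e)-s_k^A)^2$. By (\ref{eq:affinity}),
\[
\int\sqrt{L_t^\theta(e)/\bar L_t^A}\,\exp\big(D_t^\theta(e)/2\big)f(e)\,de
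\]
is a positive supermartingale, so it is bounded. The posterior density given $\theta$ is $fL_t^\theta/\bar L_t^\theta$. By Lemma \ref{l:laplace}, uniformly in $e$,
\[
\frac{L_t^\theta(e)}{\bar L_t^\theta}=O(t^{1/4})\sqrt{\frac{L_t^\theta(e)}{\bar L_t^\theta}}=O(t^{1/4}x_t^{-1/2})\sqrt{\frac{L_t^\theta(e)}{\bar L_t^A}} .
\]
So the posterior mean of $\exp(D_t^\theta/2)$ is $O(t^{1/4}x_t^{-1/2})$. As $D_t^\theta$ is convex, Jensen's inequality and (\ref{eq:xQ}) give $D_t^\theta(m_t^\theta)=O(Q_t+\log t)$. Therefore
\[
\sum_{k<t}g_t(l_k)^2\le2D_t^A(m_t^A)+2D_t^B(m_t^B)=O(Q_t+\log t).
\]

Now apply Lemma \ref{l:laplace} with $l_t^*=\sigma(z_t)$. We have $g_t(l_k)=\Delta(l_k)-\Delta(l_t^*)$ and $\Delta'(l_A)>0$. So $|p_\theta(l_k)-p_\theta(l_t^*)|=O(|g_t(l_k)|)$ for all $k$ beyond a fixed period. By the Cauchy--Schwarz inequality, $\delta_t=O(\sqrt{(Q_t+\log t)/t})$. The leading term $\bar Y_t(1-\bar Y_t)$ is the same for both theories, so the claim follows.
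\end{proof}

The following bounds hold for both values of $Y_t$. Since $\xi_t^B-\xi_t^A=O(|g_t|)$, Lemma \ref{l:variance} and (\ref{eq:update}) give
\[
\mu_{t+1}-\mu_t=O(|g_t|/t+\rho_t),\qquad E_t[\mu_{t+1}-\mu_t]=-(1+o(1))g_t/t .
\]
Also $z_{t+1}-z_t=-(\mu_{t+1}-\mu_t)/\psi'(z_t)+O((\mu_{t+1}-\mu_t)^2)$, and $x_t$ is a martingale. Using (\ref{eq:gG}), we get
\begin{align}
z_{t+1}-z_t&=O(|G_t|/t+\rho_t),\label{eq:dz}\\
G_{t+1}-G_t&=O\big((x_t+1/t)|G_t|+\rho_t\big),\label{eq:dG}\\
E_t[G_{t+1}-G_t]&=-(1+o(1))G_t/t+O(\rho_t/t).\label{eq:drift}
\end{align}
Without the terms in $\rho_t$, the process $G_t$ would keep its sign and decay almost like $1/t$. To allow for these terms we smooth the absolute value. Let $\Psi_w(G)=\sqrt{G^2+w^2}$.

\begin{lemma}\label{l:step}
For large $t$, uniformly in $w>0$,
\[
E_t\Psi_w(G_{t+1})\le\Big(1-\frac3{4t}\Big)\Psi_w(G_t)+O\Big(\big(x_t^2+\tfrac1t\big)w+\frac{\rho_t^2}w\Big).
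\]
\end{lemma}
\begin{proof}
Expand $\Psi_w$ at $G_t$. We have $|\Psi_w'|\le1$ and $G\Psi_w'(G)\ge\Psi_w(G)-w$. By (\ref{eq:drift}), the expected linear term is at most $-\frac3{4t}(\Psi_w(G_t)-w)+O(\rho_t/t)$. Moreover $\rho_t/t\le w/t^2+\rho_t^2/w$.

For the remainder, write (\ref{eq:dG}) as $|G_{t+1}-G_t|\le\alpha_t|G_t|+\alpha_t'$. Here $\alpha_t=O(x_t+1/t)$ is eventually below $1/4$, and $\alpha_t'=O(\rho_t)$. Note that $\Psi_w''(G)\le\min\{1/w,\,w/G^2\}$. If $\alpha_t|G_t|\le\alpha_t'$, the remainder is at most $2(\alpha_t')^2/w$. Otherwise the step is at most $2\alpha_t|G_t|\le|G_t|/2$, and the remainder is at most $8\alpha_t^2w$.
\end{proof}

\subsection{The squared gaps are summable}
The error $\rho_t$ depends on past gaps, so we use Lemma \ref{l:step} twice. The first step controls a running maximum, in the spirit of the stochastic Gronwall lemma of \cite{Scheutzow2013}.

\medskip\noindent\emph{Step 1: $G_t=O(t^{-2/5})$.} Let $\beta=9/20$ and fix a positive integer $K$. For $t\ge1$ put
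\begin{gather*}
M_t=\max\Big\{1,\max_{1\le k\le t}k^\beta|G_k|\Big\},\qquad w_t=KM_tt^{-1-\beta},\\
F_t=\sqrt{M_t}+\frac{t^\beta\Psi_{w_t}(G_t)}{\sqrt{M_t}}.
\end{gather*}
We claim that
\begin{equation}\label{eq:max}
F_{t+1}\le\Big(1+\frac{K^2}{t^2}\Big)\Big(\sqrt{M_t}+\frac{(t+1)^\beta\Psi_{w_t}(G_{t+1})}{\sqrt{M_t}}\Big).
\end{equation}
If $M_{t+1}=M_t$, this holds because $w_{t+1}\le w_t$. Otherwise $M_{t+1}=(t+1)^\beta|G_{t+1}|$, and
\[
F_{t+1}=\sqrt{M_{t+1}}\Big(1+\sqrt{1+K^2/(t+1)^2}\Big)\le2\sqrt{M_{t+1}}\,(1+K^2/t^2).
\]
Then (\ref{eq:max}) follows from $2\sqrt{M_{t+1}}\le\sqrt{M_t}+M_{t+1}/\sqrt{M_t}$.

By (\ref{eq:gG}), $Q_t=O(M_t^2t^{1-2\beta})$, so $\rho_t=O(M_tt^{-1-\beta})$. Take expectations in (\ref{eq:max}) and apply Lemma \ref{l:step} with $w=w_t$. Since $(1+1/t)^\beta(1-3/(4t))\le1$ and $\sqrt{M_t}\le F_t$,
\[
\frac{E_tF_{t+1}}{F_t}\le\Big(1+\frac{K^2}{t^2}\Big)\Big(1+\frac{K_0}t\Big[K\Big(x_t^2+\frac1t\Big)+\frac1K\Big]\Big).
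\]
Here $K_0$ depends on the path but not on $K$. As $x_t\to0$, the right side is eventually at most $1+2K_0/(Kt)$. By (\ref{eq:growth}), $M_t\le F_t^2=O(t^{4K_0/K})$. Outside a single null set this holds for every integer $K$. Taking $K\ge80K_0$ completes the step.

\medskip\noindent\emph{Step 2: $G_t=O(t^{-3/4})$.} By Step 1, $Q_t=O(t^{1/5})$ and $\rho_t=O(t^{-7/5})$. By (\ref{eq:dz}), $z_{t+1}-z_t=O(t^{-7/5})$. Since $z_t\to0$, it follows that $z_t=O(t^{-2/5})$, and so $x_t=G_t+z_t=O(t^{-2/5})$.

With $w=1/t$, the error term in Lemma \ref{l:step} is now $O(t^{-9/5})$. Redefine $F_t=1+t^{3/4}\Psi_{1/t}(G_t)$. Since $\Psi_{1/(t+1)}\le\Psi_{1/t}$ and $(1+1/t)^{3/4}(1-3/(4t))\le1$,
\[
E_tF_{t+1}\le F_t+O(t^{-21/20}).
\]
By (\ref{eq:growth}), $F_t$ is bounded. This completes the step.

\medskip
By Step 2 and (\ref{eq:gG}), $Q_t$ is bounded. By (\ref{eq:xQ}), $x_t$ is then bounded away from zero. This contradicts $x_t\to0$, so $\Omega_0$ is null.

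\end{document}
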